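\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Condition}{Condition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem*{Asymptotics}{Asymptotics}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{Penalized least squares with an unsquared seminorm:\\ the sharp concentration exponent of the trade-off\\ under an entropy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider Gaussian nonparametric regression, and penalize least squares by the $q$-th power of a seminorm. For $q=2$, Muro and van de Geer showed that the trade-off between error and penalty concentrates around a nonrandom quantity, with tail exponent $4$ for small relative deviations. We determine how far this extends to $q\le 1$. We assume polynomial entropy of order $\alpha\in(0,2)$, a tuning parameter of the usual order, and a true function whose roughness and noiseless trade-off are of the usual order. For $q=1$ we prove concentration with exponent $4/(2-\alpha)$. This cannot be improved: every seminorm satisfying the conditions is equivalent to one for which the tail bound is attained, up to constants, at all deviations. In particular, the exponent $4$ holds throughout this class if and only if $\alpha\le1$. For $2\alpha/(2+\alpha)<q<1$ and every such seminorm, we construct a true function and a tuning parameter for which neither the trade-off nor the estimation error concentrates.
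\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y_i=f^0(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
at fixed design points, with independent standard Gaussian errors. We identify a function with its vector of values in $\RR^n$ and put $\|f\|_n^2:=\langle f,f\rangle/n$. Roughness is measured by a seminorm $\I$ on $\RR^n$, for instance the least roughness of an interpolating function. For $q>0$ and $\lambda>0$, the estimator and the trade-off are
\begin{equation}\label{eq:def}
\hat f:=\argmin_{f\in\RR^n}\big\{\|Y-f\|_n^2+\lambda^2\I^q(f)\big\},\qquad
\tau^2(f):=\|f-f^0\|_n^2+\lambda^2\I^q(f).
\end{equation}
The minimizer is unique for $q\geq1$, and almost surely unique for $q<1$ (see the proof of Lemma~\ref{L:balance}). Let $R_{min}:=\min_f\tau(f)$. For $q\ge1$, let $R_0$ be any maximizer of
\[
H(R):=\EE\sup_{\tau(f)\le R}\langle\epsilon,f-f^0\rangle/n-\frac{R^2}{2},\qquad R\geq R_{min}.
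\]

Building on the work of Chatterjee (2014) on convex constraints, Muro and van de Geer (2015) prove for $q=2$ that
\begin{equation}\label{eq:MvdG}
\PP\left(\left|\frac{\tau(\hat f)}{R_0}-1\right|\geq x\right)\le 3\exp\left(-\frac{nR_0^2\,x^4}{32(1+x)^2}\right),\qquad x>0.
\end{equation}
They also find the order of $R_0$ under an entropy condition with exponent $\alpha$. Their argument needs the square root of the penalty to be convex, and for this reason their Remark~1 leaves out $q<2$. This excludes the common choice $q=1$, which is used for example with total variation (Mammen and van de Geer, 1997).

Rates of convergence do not distinguish between these powers. The rate $n^{-1/(2+\alpha)}$ is available for every $q>2\alpha/(2+\alpha)$ (van de Geer, 2000, Chapter~10); see also Steinwart, Hush and Scovel (2009) for kernel methods. For every convex penalty, the error $\|\hat f-f^0\|_n$ has sub-Gaussian fluctuations of order at most $n^{-1/2}$ (van de Geer and Wainwright, 2017, Theorem~2.1; see also Bellec and Tsybakov, 2016, and Bellec, 2017). These results do not control the fluctuations of the penalty term. For the trade-off with $1<q\le2$, van de Geer and Wainwright (2017, Lemma~5.1 and Section~6.1.3) obtain a one-sided bound over uniformly bounded classes. It rests on a curvature condition whose verification requires $q>1$. We know of no earlier concentration inequality for the trade-off with a general seminorm at $q=1$.

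Our aim is to find what remains of \eqref{eq:MvdG} for $q\le1$, under versions of the two conditions used by Muro and van de Geer. For $q=1$, the power $x^4$ is replaced by $x^{4/(2-\alpha)}$. Our main result is a matching lower bound: any seminorm satisfying the conditions can be changed by at most a constant factor so that this exponent is exact. The entropy, which plays no part in \eqref{eq:MvdG}, therefore dictates the worst-case fluctuations once the square is removed. For $2\alpha/(2+\alpha)<q<1$, we show that concentration fails at some true function and tuning parameter, without any change to the seminorm.

The quantities $\I$, $f^0$ and $\lambda$ may depend on $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. The least number of $\|\cdot\|_n$-balls of radius $u$ that cover a set $K$ is denoted by $N(u,K)$.

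\subsection{Organization of the paper}

Section~\ref{S:main} contains the conditions and the three theorems. Section~\ref{S:ex} applies them to Sobolev and total variation seminorms and gives an explicit norm with the largest possible fluctuations. Section~\ref{S:concl} discusses the scope of the results. The proofs are in Section~\ref{S:proofs}, and the Gaussian inequalities that they use are collected in the appendix.

\section{Behavior of $\tau(\hat f)$ for $q\le1$}

\subsection{Main results}\label{S:main}

Fix $\alpha\in(0,2)$ and put
\[
r_n:=n^{-\frac1{2+\alpha}},\qquad \psi_\alpha(x):=\min\big\{x^{\frac4{2-\alpha}},\,x^2\big\},\qquad
\mathcal B(\rho):=\{f:\|f\|_n\le\rho,\ \I(f)\le1\}.
\]

\begin{Condition}\label{C:ent}
For a constant $a\in(0,1)$,
\begin{itemize}
\item[(a)] $\log N(u,\mathcal B(1))\le a^{-1}u^{-\alpha}$ for all $u>0$;
\item[(b)] $\log N(a\rho,\mathcal B(\rho))\geq a\rho^{-\alpha}$ for $n^{-1/2}\le\rho\le a$.
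\end{itemize}
\end{Condition}

This is our version of the two-sided entropy condition of Muro and van de Geer. We center the sets at zero, so that the condition concerns $\I$ alone. We restrict the radii in (b) because in dimension $n$ such a lower bound cannot hold at all scales. The next condition collects the orders of magnitude assumed in their Theorem~2.

\begin{Condition}\label{C:reg}
$\lambda\asymp r_n$, \ $\I(f^0)\asymp1$ \ and \ $R_{min}\asymp\tau(f^0)$.
\end{Condition}

We begin with the upper bound.

\begin{Theorem}\label{T:upper}
Let $q=1$ and assume Conditions \ref{C:ent}(a) and \ref{C:reg}. Then $R_0\asymp r_n$, and for all large $n$ and all $x>0$,
\[
\PP\left(\left|\frac{\tau(\hat f)}{R_0}-1\right|\geq x\right)\le C\exp\big(-c\,nr_n^2\,\psi_\alpha(x)\big).
\]
\end{Theorem}

If $\J$ is a seminorm with $c\,\I\le\J\le\I$, then Conditions \ref{C:ent} and \ref{C:reg} pass from $\I$ to $\J$, with other constants. Write $\hat\tau_\J$ and $R_{0,\J}$ for $\tau(\hat f)$ and $R_0$ when $\J$ replaces $\I$ in \eqref{eq:def}, with the same $f^0$ and $\lambda$.

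\begin{Theorem}\label{T:lower}
Let $q=1$, and let $\I$, $f^0$ and $\lambda$ satisfy Conditions \ref{C:ent} and \ref{C:reg}. For all large $n$ there is a seminorm $\J$, depending on $n$, $\I$, $f^0$ and $\lambda$, such that $c\,\I\le\J\le\I$ and, for all $x>0$,
\[
\PP\left(\left|\frac{\hat\tau_\J}{R_{0,\J}}-1\right|\geq x\right)\geq c\exp\big(-C\,nr_n^2\,\psi_\alpha(x)\big).
\]
For $0<x\le c$, the same bound holds with any number $R>0$ in place of $R_{0,\J}$.
\end{Theorem}

\begin{Asymptotics}
Under Conditions \ref{C:ent} and \ref{C:reg}, the worst-case order of the relative fluctuations for $q=1$ is
\[
x_n:=(nr_n^2)^{-\frac{2-\alpha}4}=n^{-\frac{\alpha(2-\alpha)}{4(2+\alpha)}}.
\]
Integrating Theorem~\ref{T:upper}, and applying Theorem~\ref{T:lower} with $R=\EE\hat\tau_\J$ and $x=x_n$, gives
\[
n\Var(\hat\tau_\J)\asymp n^{\frac{\alpha^2}{4+2\alpha}}.
\]
By contrast, $n$ times the variance of the error of the same estimator stays bounded.
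\end{Asymptotics}

\begin{Remark}
If $\alpha\le1$, then $\psi_\alpha(x)\geq x^4/(1+x)^2$, so under our conditions \eqref{eq:MvdG} extends to $q=1$ with other constants. If $\alpha=1$, it is sharp up to constants for $\J$. If $\alpha>1$, then $nr_n^2x_n^4\to\infty$, so \eqref{eq:MvdG} is false for $\J$ whatever constants are used.
\end{Remark}

Below $q=1$ we have the following counterexample for each seminorm.

\begin{Theorem}\label{T:concave}
Let $\I$ satisfy Condition \ref{C:ent} and let $2\alpha/(2+\alpha)<q<1$. There are $f^0$ and $\lambda$, depending on $n$ and satisfying Condition \ref{C:reg}, such that for all large $n$ and every $R>0$,
\[
\PP\left(\left|\frac{\tau(\hat f)}{R}-1\right|\geq c\right)\geq0.49
\qquad\text{and}\qquad
\PP\left(\left|\frac{\|\hat f-f^0\|_n}{R}-1\right|\geq c\right)\geq0.49 .
\]
\end{Theorem}

\begin{Remark}\label{R:q}
Neither phenomenon occurs for a fixed $q>1$. A short adaptation of the Lipschitz argument of van de Geer and Wainwright (2017), given in Section~\ref{S:q}, shows that for every seminorm, with $\bar\tau:=\EE\tau(\hat f)$,
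\[
\PP\left(\left|\frac{\tau(\hat f)}{\bar\tau}-1\right|\geq x\right)\le2\exp\left(-\frac{n\bar\tau^2x^2}{2+q/(4(q-1))}\right).
\]
\end{Remark}

\subsection{Examples}\label{S:ex}

\begin{Example}
Let $x_i=i/n$. The Sobolev seminorm $(\int_0^1|f^{(k)}|^2)^{1/2}$ satisfies Condition~\ref{C:ent} with $\alpha=1/k$. Total variation satisfies it with $\alpha=1$. Part (a) is classical (Birman and Solomjak, 1967; van de Geer, 2000, Chapter~2). Part (b) is the usual packing by about $\rho^{-\alpha}$ disjoint signed bumps of height $c\rho$.

For $q=1$ and under Condition~\ref{C:reg}, the tail exponent is thus $4k/(2k-1)$ in the Sobolev case and $4$ for total variation. In each case it is the best exponent that holds for all equivalent seminorms. Theorem~\ref{T:concave} applies to the seminorms themselves, for $2/(2k+1)<q<1$ and $2/3<q<1$ respectively.
\end{Example}

\begin{Example}\label{E:besov}
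The order $x_n$ is already attained by an explicit norm whose weights do not depend on $n$. Let $n=2^{k+1}-1$, and let $P_0,\dots,P_k$ be the projections onto mutually orthogonal subspaces of dimensions $1,2,\dots,2^k$. Take $q=1$ and
\[
\I(f):=\max_j2^{j/\alpha}\|P_jf\|_n+\sum_j2^{j\beta}\|P_jf\|_n,\qquad
\beta:=\frac{4+\alpha^2}{2\alpha(2+\alpha)}<\frac1\alpha .
\]
For wavelet levels, this is the sum of the Besov norms $B^{1/\alpha}_{2,\infty}$ and $B^\beta_{2,1}$. The second term is at most a constant times the first, and Condition~\ref{C:ent} follows from volume estimates for Euclidean balls.

Let $f^0=P_0f^0$ have $\|f^0\|_n=1$. Let $N=2^l$ be the largest power of two with $N^{1/\alpha}\le\sqrt n/6$, and put $\lambda^2:=2N^{1/2-\beta}n^{-1/2}$. Then $\lambda\asymp r_n$ by the choice of $\beta$. Condition~\ref{C:reg} holds, because $\I(f^0)=2$ and $\I(f)\geq1$ whenever $\|f-f^0\|_n\le1/2$.

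Let $\tilde f$ be the estimator under the constraint $P_lf=0$. It is independent of $X^2:=n\|P_l\epsilon\|_n^2$, which is $\chi^2_N$ distributed. Omitting level $l$ from the maximum in $\I$ can only lower the criterion, and it decouples that level from the others. The modified criterion is minimized by $\tilde f+g$, where $g:=(1-\sqrt N/X)_+P_l\epsilon$.

With probability at least $1-e^{-9/2}$ we have $X\le\sqrt N+3$, and then $N^{1/\alpha}\|g\|_n\le1/2$. Optimality of $\tilde f$ in the direction $f^0$ gives $\|P_0\tilde f\|_n\geq1-\|P_0\epsilon\|_n-\lambda^2$, which exceeds $1/2$ with probability tending to one. When both bounds hold, the two criteria agree at $\tilde f+g$, so that $\hat f=\tilde f+g$. Hence, with probability at least $0.98$ for large $n$,
\[
n\tau^2(\hat f)=n\tau^2(\tilde f)+(X^2-N)_+ .
\]
The two terms are independent. For large $n$, the second equals $0$ with probability above $0.15$, and exceeds $\sqrt{2N}$ with probability above $0.15$. So $n\tau^2(\hat f)$ differs from any given number by at least $\sqrt{N/2}\asymp nr_n^2x_n$ with probability at least $0.1$.
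\end{Example}

\subsection{Conclusions}\label{S:concl}

Under Conditions \ref{C:ent} and \ref{C:reg}, the power $q$ affects the concentration of the trade-off even where it does not affect the rate. The tails are sub-Gaussian for $q>1$. The exact worst-case exponent is $4/(2-\alpha)$ for $q=1$. Concentration can fail altogether for $2\alpha/(2+\alpha)<q<1$. Example~\ref{E:besov} shows the mechanism at $q=1$: a high-dimensional component that is about to enter the fit changes the fitted values very little, but changes the penalty by much more.

The lower bounds are worst-case statements. Theorem~\ref{T:lower} shows that no further assumption that is invariant under equivalence of seminorms can improve the exponent. It does not say that a particular seminorm, such as total variation itself, attains it. In Example~\ref{E:besov} and Theorem~\ref{T:concave}, the tuning parameter has the usual order, but its value is chosen for the purpose.

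\section{Proofs}\label{S:proofs}

Section~\ref{S:prelim} rescales the problem and draws three consequences from the entropy condition. Each theorem then has its own section, in which the lemmas come first. Throughout, $n$ is sufficiently large.

\subsection{Consequences of the entropy condition}\label{S:prelim}

Put
\[
(f,g):=\frac{\langle f,g\rangle}{nr_n^2},\quad |f|:=\frac{\|f\|_n}{r_n},\quad
\sigma^2:=\frac1{nr_n^2}=r_n^\alpha,\quad \gamma:=1-\frac\alpha2,\quad p:=\frac{2\alpha}{2+\alpha}=\frac{2-2\gamma}{2-\gamma}.
\]
Then $(\epsilon,f)\sim N(0,\sigma^2|f|^2)$, $\sigma\to0$ and $2/\gamma=4/(2-\alpha)$. Distances and Lipschitz constants refer to $|\cdot|$. With $\Lambda:=\lambda^2/r_n^2$, define
\begin{gather*}
T(f):=\tau^2(f)/r_n^2=|f-f^0|^2+\Lambda\I^q(f),\\
Q_e(f):=|f-f^0|^2-2(e,f),\qquad L_e(f):=Q_e(f)+\Lambda\I^q(f)=T(f)-2(e,f).
\end{gather*}
When the noise equals $e\in\RR^n$, the estimator $\hat f_e$ minimizes $L_e$. Finally, let
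\[
B(\rho,t):=\{f:|f|\le\rho,\ \I(f)\le t\},\qquad h_K(e):=\sup_{g\in K}(e,g).
\]

The first lemma is the standard chaining and peeling bound; compare van de Geer (2000, Chapter~8).

\begin{Lemma}\label{L:noise}
Under Condition \ref{C:ent}(a), $\EE h_{B(\rho,t)}(\epsilon)\le C\rho^\gamma t^{1-\gamma}$ whenever $\rho/t\le1/r_n$. Moreover, there is a set $G$ with $\PP(\epsilon\in G)\geq0.99$ such that for all $e\in G$ and all $f$,
\begin{align}
2|(e,f)|&\le C\big(|f|^\gamma\I^{1-\gamma}(f)+\sigma|f|\big),\label{eq:mod}\\
2|(e,f)|&\le\tfrac12|f|^2+C\big(\I^p(f)+\sigma^2\big).\label{eq:young}
\end{align}
Under Condition \ref{C:ent}(b), $\EE h_{B(\rho,t)}(\epsilon)\geq c\rho^\gamma t^{1-\gamma}$ whenever $\sigma\le\rho/t\le a/r_n$.
\end{Lemma}

\begin{proof}
We have $B(\rho,t)=t\,\mathcal B(r_n\rho/t)$ and $r_n^{\gamma-2}=\sqrt n$. Both bounds on the expectation therefore follow from Lemma~\ref{L:DS}.

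Let $\rho_k:=2^{-k}/r_n$ for $k\geq0$. The function $h_{B(\rho_k,1)}$ is $\rho_k$-Lipschitz. By Lemma~\ref{L:conc}, it exceeds its mean by more than $C\rho_k^\gamma$ with probability at most $\exp(-C^22^{k\alpha}/2)$. For large $C$, these probabilities sum to at most $0.01$. Let $G$ be the set where none of these events occurs. On $G$, we have $h_{B(\rho,1)}(e)\le C\rho^\gamma$ for all $\rho\le1/r_n$. Apply this to $f/t$ with $t:=\max\{\I(f),r_n|f|\}$. Since $r_n^{1-\gamma}=\sigma$, we obtain \eqref{eq:mod}. Young's inequality then gives \eqref{eq:young}.
\end{proof}

The next lemma finds, at each scale, a direction that plays the role of a single frequency for a Sobolev seminorm.

\begin{Lemma}\label{L:dir}
Assume Condition \ref{C:ent}. There is a constant $b\geq1$ such that for each $\rho\in[\sigma,1/(br_n)]$ some vector $v$ satisfies
\[
|v|=1,\qquad \I(v)\le b/\rho,\qquad |(v,f)|\le b\rho\,\I(f)\quad\text{for all }f.
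\]
\end{Lemma}

\begin{proof}
Let $\eta\in(0,a)$ and $\sigma\le\rho\le\eta/r_n$. For $g\in B(\rho,1)$, let $\phi$ be its projection onto $\{\I\le\eta\}$. Then $|\phi|\le\rho$ and $\I(g-\phi)\le2$. If $|g-\phi|\le\eta\rho$ for all such $g$, then
\[
B(\rho,1)\subset B(\rho,\eta)+B(\eta\rho,2),
\]
and Lemma~\ref{L:noise} gives $c\le C(\eta^{1-\gamma}+\eta^\gamma)$. Fix a constant $\eta$ so small that this is false. Then some $g$ has $|g-\phi|>\eta\rho$, and $v:=(g-\phi)/|g-\phi|$ has $\I(v)\le2/(\eta\rho)$. By the projection property, $(v,f)\le(v,\phi)\le\rho$ whenever $\I(f)\le\eta$. Take $b:=2/\eta$.
\end{proof}

For $\rho=1$, the vector $f^0:=v$ satisfies $1\le|f-f^0|+b\,\I(f)$ for all $f$. So for every seminorm satisfying Condition~\ref{C:ent}, there is an $f^0$ that satisfies Condition~\ref{C:reg}.

\begin{Lemma}\label{L:gain}
Assume Condition \ref{C:ent}(b). Fix $s>0$, and let $f_*$ be nonrandom. With probability tending to one, uniformly in $f^0$ and $f_*$, there is a $g$ with
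\[
\I(g)\le s\qquad\text{and}\qquad Q_\epsilon(f_*+g)\le Q_\epsilon(f_*)-cs^p.
\]
The constant $c$ does not depend on $s$, $f^0$ or $f_*$.
\end{Lemma}

\begin{proof}
Fix $\rho>0$, and put $h:=h_{B(\rho,1)}$ and $z:=f^0-f_*$. Since $h$ is convex and even, $\EE h(\epsilon+z)\geq\EE h(\epsilon)$. By Lemmas \ref{L:noise} and \ref{L:conc}, $h(\epsilon+z)\geq c_1\rho^\gamma$ with probability tending to one, where $c_1$ does not depend on $\rho$ or $z$. Let $g_1\in B(\rho,1)$ attain $h(\epsilon+z)$. Then
\[
Q_\epsilon(f_*+sg_1)-Q_\epsilon(f_*)=-2s(\epsilon+z,g_1)+s^2|g_1|^2\le-2c_1s\rho^\gamma+s^2\rho^2 .
\]
Choose $\rho$ so that $s\rho^{2-\gamma}=c_1$. The right-hand side is then $-cs^p$.
\end{proof}

\subsection{Proof of Theorem \ref{T:upper}}

Here $q=1$, and Conditions \ref{C:ent}(a) and \ref{C:reg} hold. Thus $\Lambda$, $T(f^0)$ and $T_{min}:=\min T$ are all of order one. Strong convexity gives
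\begin{equation}\label{eq:sc}
L_e(f)\geq L_e(\hat f_e)+|f-\hat f_e|^2\qquad\text{for all }f.
\end{equation}
Adding two such inequalities shows that $|\hat f_e-\hat f_{e'}|\le|e-e'|$. Both $\I(f-f')$ and $|f-f'|$ are at most $C(1+T(f)+T(f'))$. So \eqref{eq:mod} implies
\begin{equation}\label{eq:modT}
2|(e,f-f')|\le C|f-f'|^\gamma\big(1+T(f)+T(f')\big)^{1-\gamma},\qquad e\in G.
\end{equation}

\begin{Lemma}\label{L:holder}
Let $e'\in G$, $e\in\RR^n$ and $\delta:=|e-e'|$. Then $T(\hat f_{e'})\le C$ and
\[
|T(\hat f_e)-T(\hat f_{e'})|\le C(\delta^\gamma+\delta^2).
\]
\end{Lemma}

\begin{proof}
Write $f:=\hat f_e$, $f':=\hat f_{e'}$ and $u':=T(f')$. From $L_{e'}(f')\le L_{e'}(f^0)$ and \eqref{eq:modT} we get $u'\le C+C(1+u')^{1-\gamma/2}$. Hence $u'\le C$.

Optimality of $f'$ and of $f$ gives
\[
2(e',f-f')\le T(f)-u'\le2(e,f-f').
\]
Since $|f-f'|\le\delta$, the number $\Delta:=|T(f)-u'|$ satisfies $\Delta\le C\delta^\gamma(1+\Delta)^{1-\gamma}+2\delta^2$. If $\Delta\le1$, this is the claim. If $\Delta>1$, it gives $\Delta\le C(\delta+\delta^2)$, which implies the claim.
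\end{proof}

Let $m$ be a median of $T(\hat f)$, and put
\[
D_-:=\{e\in G:T(\hat f_e)\le m\},\qquad D_+:=\{e\in G:T(\hat f_e)\geq m\}.
\]
Both sets have probability at least $0.49$. In particular, $T_{min}\le m\le C$. We next compare $m$ with $u_0:=R_0^2/r_n^2$. The argument for $q=2$ uses strong concavity of $H$, which is not available here. Inequality \eqref{eq:slope} below takes its place.

\begin{Lemma}\label{L:centre}
We have $|u_0-m|\le C\sigma^\gamma$.
\end{Lemma}

\begin{proof}
For $u\geq T_{min}$, let $\Phi_e(u):=\max\{2(e,f-f^0):T(f)\le u\}$. This function is nondecreasing, and it is concave because $T$ is convex. The point $u_0$ maximizes $\EE\Phi_\epsilon(u)-u$. For $u>T_{min}$, let $\kappa_e(u)$ be the right derivative of $\Phi_e$. By monotone convergence, $\EE\kappa_\epsilon(u)$ is the right derivative of $\EE\Phi_\epsilon$. Therefore $\EE\kappa_\epsilon(u)<1$ implies $u_0\le u$, and $\EE\kappa_\epsilon(u)>1$ implies $u_0\geq u$.

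Let $e'\in G$ and $e\in\RR^n$, and put $f':=\hat f_{e'}$, $u':=T(f')$ and $\delta:=|e-e'|$. We claim that
\begin{equation}\label{eq:slope}
(\kappa_e(u)-1)(u-u')\le2\delta^2-c|u-u'|^{2/\gamma}\qquad\text{for }T_{min}<u\le m+1.
\end{equation}
Let $f$ attain $\Phi_e(u)$, and put $d:=|f-f'|$ and $\mathcal E:=u-u'-2(e',f-f')$. By \eqref{eq:sc} and $T(f)\le u$, we have $\mathcal E\geq d^2$. By concavity,
\[
2(e,f'-f^0)\le\Phi_e(u')\le\Phi_e(u)+\kappa_e(u)(u'-u),
\]
so $\kappa_e(u)(u-u')\le2(e,f-f')$. It follows that
\[
(\kappa_e(u)-1)(u-u')\le2\delta d-\mathcal E\le2\delta^2-\mathcal E/2 .
\]
On the other hand, \eqref{eq:modT} gives $|u-u'|\le\mathcal E+Cd^\gamma\le\mathcal E+C\mathcal E^{\gamma/2}$. Since also $|u-u'|\le C$, we get $\mathcal E\geq c|u-u'|^{2/\gamma}$. This proves \eqref{eq:slope}.

Let $t:=C_1\sigma^\gamma$, which is at most $1$ for large $n$. Take $u=m+t$ and $e'\in D_-$, so that $u-u'\geq t$. Divide \eqref{eq:slope} by $u-u'$ and optimize over $e'$. This gives
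\[
\kappa_e(m+t)-1\le\frac{2\dist^2(e,D_-)-ct^{2/\gamma}}{t}.
\]
By Lemma~\ref{L:sets}(i), the expectation of the right-hand side is negative if $C_1$ is a large constant. So $u_0\le m+t$.

If $m-t\le T_{min}$, then $u_0\geq m-t$ trivially. Otherwise take $u=m-t$ and $e'\in D_+$. The same calculation bounds $1-\kappa_e(m-t)$ by the same expression, with $D_+$ in place of $D_-$. So $u_0\geq m-t$ in this case too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:upper}]
We have $c\le T_{min}\le u_0\le C$, so $R_0\asymp r_n$. Let
\[
Z:=\max\{\sigma,\dist(\epsilon,D_-),\dist(\epsilon,D_+)\}.
\]
Lemmas \ref{L:holder} and \ref{L:centre} give $|T(\hat f)-u_0|\le C(Z^\gamma+Z^2)$. If $|\tau(\hat f)/R_0-1|\geq x$, then $|T(\hat f)/u_0-1|\geq\max\{x,x^2\}$. In that case $Z\geq c\min\{x^{1/\gamma},x\}=c\sqrt{\psi_\alpha(x)}$. By Lemma~\ref{L:sets}(i), this event has probability at most $C\exp(-c\psi_\alpha(x)/\sigma^2)$.
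\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

Here $q=1$, and Conditions \ref{C:ent} and \ref{C:reg} hold. The seminorm $\J$ will offer the estimator an additional component at each small scale. Its price is slightly more than the component typically gains, so it is typically unused. A shift of the noise of length $2\delta$ makes it profitable, and the trade-off then rises by at least $\delta^\gamma$. We first need a lower bound on the roughness of the original estimator.

\begin{Lemma}\label{L:rough}
There is a constant $\eta>0$ such that $\PP(\I(\hat f)>\eta)\geq0.98$.
\end{Lemma}

\begin{proof}
Since $p<1$, we can fix $s$ in Lemma~\ref{L:gain} so that $cs^p-\Lambda s\geq c_2$ for a constant $c_2>0$. Let $f_*$ be the projection of $f^0$ onto $\{\I\le\eta\}$. With probability tending to one,
\[
L_\epsilon(\hat f)\le Q_\epsilon(f_*)+\Lambda\eta-c_2 .
\]
Suppose that $\epsilon\in G$ and $\I(\hat f)\le\eta$. The projection property and \eqref{eq:young} give
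\[
L_\epsilon(\hat f)\geq Q_\epsilon(f_*)+|\hat f-f_*|^2-2(\epsilon,\hat f-f_*)\geq Q_\epsilon(f_*)-C(\eta^p+\sigma^2).
\]
The two bounds are incompatible when $\eta$ is small and $n$ is large.
\end{proof}

\paragraph{Construction of $\J$.}
Let $A\geq1$ be a large constant. Until the end of the proof of Lemma~\ref{L:jump}, the constants $c$ and $C$ do not depend on $A$. The set of scales is
\[
\mathcal R:=\{2^kA\sigma:k=0,1,\dots\}\cap(0,1].
\]
For $\rho\in\mathcal R$, let $v_\rho$ be the vector of Lemma~\ref{L:dir} at scale $\rho/A$. Define
\[
K_\rho:=B(\rho,A)+\{sv_\rho:|s|\le2\rho\}\subset B(3\rho,3bA).
\]
This set is compact, convex and symmetric. Its support function
\begin{equation}\label{eq:h}
h_\rho(z):=h_{K_\rho}(z)=h_{B(\rho,A)}(z)+2\rho|(v_\rho,z)|
\end{equation}
is $3\rho$-Lipschitz. Let $z_e:=f^0+e-\hat f_e$ be the residual of the original estimator. It is $2$-Lipschitz in $e$. Define
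\[
\mu_\rho:=2\,\EE h_\rho(z_\epsilon),\qquad \pi_\rho:=\mu_\rho+2\rho^2 .
\]
By Lemmas \ref{L:holder} and \ref{L:sets}(i), $\EE|\hat f-f^0|\le C+\EE\dist(\epsilon,G)\le C$. Also $h_\rho(z_\epsilon)\geq h_{B(\rho,A)}(\epsilon)-\rho|\hat f-f^0|$. So Lemma~\ref{L:noise} gives $\pi_\rho\geq cA^{1-\gamma}\rho^\gamma-C\rho$. Since $\rho\le1$, for large $A$ we have
\begin{equation}\label{eq:price}
\pi_\rho\geq cA^{1-\gamma}\rho^\gamma .
\end{equation}

A \emph{decomposition} of $f$ consists of vectors $f_1$ and $g_\rho$, and numbers $t\geq0$ and $\theta_\rho\geq0$, for $\rho\in\mathcal R$, such that
\[
f=f_1+\sum_\rho g_\rho,\qquad g_\rho\in\theta_\rho K_\rho,\qquad \I(f_1)\le t,\qquad\sum_\rho\theta_\rho\le t .
\]
Define
\[
\J(f):=\min\Big\{t+\Lambda^{-1}\sum_\rho\pi_\rho\theta_\rho\Big\},
\]
where the minimum is over all decompositions of $f$. It is attained by compactness. Decompositions can be added and rescaled, and the sets $K_\rho$ are symmetric, so $\J$ is a seminorm. Moreover,
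\[
\J\le\I\le(1+3bA)\J .
\]

Let $\tilde T(e)$ be the value of $\hat\tau_\J^2/r_n^2$ when the noise is $e$. Let $E$ be the set of $e\in G$ such that
\[
\I(\hat f_e)>\eta\qquad\text{and}\qquad|2h_\rho(z_e)-\mu_\rho|\le\rho^2\quad\text{for all }\rho\in\mathcal R .
\]
By Lemma~\ref{L:conc}, the last requirement fails with probability at most $\sum_{k\geq0}2\exp(-4^kA^2/288)$. So $\PP(\epsilon\in E)\geq1/2$ for large $A$.

\begin{Lemma}\label{L:jump}
Let $A$ be a sufficiently large constant. For every $e\in E$ we have $\tilde T(e)=T(\hat f_e)$. For every $e\in E$ and $\delta\in\mathcal R$, one of the two vectors $w=\pm2\delta v_\delta$ satisfies
\[
\tilde T(e+w)\geq\tilde T(e)+\delta^\gamma .
\]
\end{Lemma}

\begin{proof}
Write $\hat f=\hat f_e$ and $z=z_e$, and let $w\in\RR^n$. For a decomposition of any vector, put $g:=\sum_\rho g_\rho$, $y:=f_1-\hat f$ and
\[
V:=|z+w-y-g|^2+\Lambda t+\sum_\rho\pi_\rho\theta_\rho-|z+w|^2-\Lambda\I(\hat f).
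\]
Consider the $\J$-estimator for the noise $e+w$, with a decomposition that attains its seminorm. This decomposition minimizes $V$, and we call it optimal. For it,
\begin{equation}\label{eq:Ttilde}
\tilde T(e+w)=|f_1+g-f^0|^2+\Lambda t+\sum_\rho\pi_\rho\theta_\rho .
\end{equation}
Inequality \eqref{eq:sc} is equivalent to $2(z,y)\le\Lambda(\I(f_1)-\I(\hat f))$. Expanding the square in $V$ therefore gives
\begin{equation}\label{eq:V}
V\geq|y+g|^2-2(w,y)-\sum_\rho\theta_\rho\Gamma_\rho,\qquad\text{where }\Gamma_\rho:=2h_\rho(z+w)-\pi_\rho .
\end{equation}

First let $w=0$. Then $\Gamma_\rho\le-\rho^2$ for all $\rho$. The decomposition with $f_1=\hat f$, $t=\I(\hat f)$ and all $\theta_\rho=0$ has $V=0$. By \eqref{eq:V}, the optimal decomposition has all $\theta_\rho=0$ and $y=0$, and then $t=\I(\hat f)$. Thus $\tilde T(e)=T(\hat f)$.

Now let $w=\pm2\delta v_\delta$, with the sign chosen so that $(w,z)\geq0$. By \eqref{eq:h}, $h_\delta(z+w)\geq h_\delta(z)-2\delta^2+4\delta^2$. The definition of $E$ and the Lipschitz property of $h_\rho$ give
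\begin{equation}\label{eq:Gamma}
\Gamma_\delta\geq\delta^2,\qquad\Gamma_\rho\le12\delta\rho-\rho^2\quad\text{for all }\rho\in\mathcal R .
\end{equation}
Put $\theta:=\min\{\eta,1/18\}$. Take $f_1=\hat f$, $t=\I(\hat f)$, $\theta_\delta=\theta$ and all other $\theta_\rho=0$, and let $g_\delta$ maximize $(z+w,\cdot)$ over $\theta K_\delta$. This decomposition has
\[
V=|g_\delta|^2-\theta\Gamma_\delta\le9\theta^2\delta^2-\theta\delta^2\le-\theta\delta^2/2 .
\]

From now on we consider the optimal decomposition. We may assume that $\tilde T(e+w)\le T(\hat f)+1$, since otherwise the claim holds. Then $t\le C$ by \eqref{eq:Ttilde}, and so $\I(y)\le C$. By Lemma~\ref{L:dir},
\[
2|(w,y)|\le4\delta\cdot\frac{b\delta}A\,\I(y)\le\frac{\theta\delta^2}4
\]
for large $A$. Combining this with $V\le-\theta\delta^2/2$, \eqref{eq:V} and \eqref{eq:Gamma}, we obtain
\begin{equation}\label{eq:key}
|y+g|^2+\frac{\theta\delta^2}4\le\sum_\rho\theta_\rho(12\delta\rho-\rho^2).
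\end{equation}

We use \eqref{eq:key} twice. Since $12\delta\rho-\rho^2\le(12\delta)^{2-\gamma}\rho^\gamma$, it gives $\sum_\rho\theta_\rho\rho^\gamma\geq c\delta^\gamma$. By \eqref{eq:price},
\[
\sum_\rho\pi_\rho\theta_\rho\geq cA^{1-\gamma}\delta^\gamma .
\]
Since also $12\delta\rho-\rho^2\le49\delta^2-2\delta\rho$, it gives $|y+g|^2+2\delta\sum_\rho\theta_\rho\rho\le49t\delta^2$. Hence $|g|\le3\sum_\rho\theta_\rho\rho\le C\delta$, and then $|y|\le C\delta$.

Optimality of $\hat f$ and \eqref{eq:mod} now give
\[
T(f_1)\geq T(\hat f)+2(e,y)\geq T(\hat f)-C\delta^\gamma .
\]
Moreover $|f_1-f^0|\le C$, so $|f_1+g-f^0|^2\geq|f_1-f^0|^2-C\delta$. Inserting these bounds in \eqref{eq:Ttilde}, we find
\[
\tilde T(e+w)\geq T(f_1)-C\delta+cA^{1-\gamma}\delta^\gamma\geq T(\hat f)+(cA^{1-\gamma}-C)\delta^\gamma .
\]
This proves the claim for large $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
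Fix $A$ as in Lemma~\ref{L:jump}. Let $R>0$ and $0<x\le1/2$, and let $U$ be the set of noise vectors for which $|\hat\tau_\J/R-1|\geq x$. If $e\in E$ and neither $e$ nor $e+w$ lies in $U$, then
\[
\tilde T(e+w)-\tilde T(e)<\left(\frac{(1+x)^2}{(1-x)^2}-1\right)\tilde T(e)\le16x\,\tilde T(e)\le C_2x
\]
for a constant $C_2$, by Lemmas \ref{L:jump} and \ref{L:holder}.

For $x$ below a small constant $c_3$, there is a smallest $\delta\in\mathcal R$ with $\delta^\gamma\geq C_2x$. It satisfies $\delta\le\max\{A\sigma,2(C_2x)^{1/\gamma}\}$. By Lemma~\ref{L:jump}, for every $e\in E$ one of the three points $e$ and $e\pm2\delta v_\delta$ lies in $U$. Lemma~\ref{L:sets}(ii) gives
\[
\frac12\le3\,\PP(\epsilon\in U)^{1/2}\exp(2\delta^2/\sigma^2).
\]
Hence $\PP(\epsilon\in U)\geq c\exp(-Cx^{2/\gamma}/\sigma^2)$. This proves the theorem for $x\le c_3$ and every $R$.

For $x>c_3$, take $v$ from Lemma~\ref{L:dir} with $\rho=1$, so that $\J(v)\le b$. If $f$ is the $\J$-estimator, optimality in the direction $v$ gives $2(f^0+\epsilon-f,v)\le\Lambda b$. So $\hat\tau_\J/r_n\geq|f-f^0|\geq(\epsilon,v)-C$. Theorem~\ref{T:upper} applied to $\J$ gives $R_{0,\J}\le Cr_n$. Therefore
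\[
\PP\big(\hat\tau_\J\geq(1+x)R_{0,\J}\big)\geq\PP\big((\epsilon,v)\geq C(1+x)\big)\geq c\exp\big(-C(1+x)^2/\sigma^2\big).
\]
Finally, $(1+x)^2\le C\psi_\alpha(x)$ for $x>c_3$.
\end{proof}

\subsection{Proof of Theorem \ref{T:concave}}

Here $p<q<1$ and Condition~\ref{C:ent} holds. Again $A$ is a large constant, and $c$ and $C$ do not depend on $A$ until it is fixed at the end. How large $n$ must be may depend on $A$. Let $v$ be the vector of Lemma~\ref{L:dir} at scale $A$, and put $f^0:=Av$. Then
\begin{equation}\label{eq:f0}
|f^0|=A,\qquad|(f^0,f)|\le bA^2\I(f)\quad\text{for all }f,\qquad1/b\le\I(f^0)\le b .
\end{equation}
Let $t_1:=1/(2b)$. Since $q<1$, there is a constant $s_0\in(0,1/b]$ such that $2bs\le t_1s^q/2$ for $0\le s\le s_0$. Put $t_2:=11s_0^{-q}$. We take $\Lambda=tA^2$ with $t\in[t_1,t_2]$. By \eqref{eq:f0},
\begin{equation}\label{eq:small}
2|(f^0,f)|\le\tfrac12\Lambda\I^q(f)\qquad\text{if }\I(f)\le s_0 .
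\end{equation}
So $T(f)\geq A^2$ when $\I(f)\le s_0$, and $T(f)\geq t_1s_0^qA^2$ otherwise. Condition~\ref{C:reg} therefore holds for any choice of $t$ in $[t_1,t_2]$. We will compare the two quantities
\[
\xi:=A^{-\frac{2p}{q-p}},\qquad\zeta:=A^{-\frac{2p}{1-p}} .
\]
Because $q<1$, we have $\xi/\zeta\to0$ as $A\to\infty$.

\begin{Lemma}\label{L:phases}
Let $A$ be large, $e\in G$ and $t\in[t_1,t_2]$. Let $f$ minimize $L_e$, and put $s:=\I(f)$. Then $|f|\le5A$ and $ts^q\le10$. If $s\le s_0$, then
\[
s\le s_0/2,\qquad|f|\le1,\qquad T(f)\le A^2+C\xi,\qquad L_e(f)\geq A^2-C\xi .
\]
\end{Lemma}

\begin{proof}
From $L_e(f)\le L_e(0)=A^2$ and \eqref{eq:young},
\begin{equation}\label{eq:basic}
\tfrac12|f|^2+tA^2s^q\le2(f^0,f)+C(s^p+\sigma^2).
\end{equation}
Use $2(f^0,f)\le|f|^2/4+4A^2$ and $s^p\le1+s^q$. For large $A$ we get $|f|^2/4+tA^2s^q/2\le5A^2$, which gives the first two claims.

Let $s\le s_0$. Then \eqref{eq:small} and \eqref{eq:basic} give $|f|^2+t_1A^2s^q\le C(s^p+\sigma^2)$. By Young's inequality, $Cs^p\le t_1A^2s^q/2+C'\xi$ for a constant $C'$. For large $n$ we also have $\sigma^2\le\xi$. Hence $|f|^2+A^2s^q\le C\xi$, and this implies $s^p\le C\xi$. Now \eqref{eq:small} gives $|T(f)-A^2|\le C\xi$, and \eqref{eq:young} gives $|(e,f)|\le C\xi$. The remaining claims follow for large $A$.
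\end{proof}

\begin{Lemma}\label{L:balance}
Let $A$ be large. There is a $t\in[t_1,t_2]$ for which both sets
\[
D_0:=\{e\in G:\I(\hat f_e)\le s_0\},\qquad D_1:=\{e\in G:\I(\hat f_e)>s_0\}
\]
have probability at least $0.49$.
\end{Lemma}

\begin{proof}
For fixed $t$, the function $e\mapsto-\min_fL_e(f)$ is finite and convex, and twice any minimizer is a subgradient of it. A finite convex function is differentiable almost everywhere, so the minimizer is unique for almost every $e$.

Let $e\in G$ be such a point. As $t'\to t$, the minimizers for $t'$ stay bounded, so they converge to the minimizer for $t$. By Lemma~\ref{L:phases}, the limit has $\I(\hat f_e)\neq s_0$. Dominated convergence now shows that $\PP(\epsilon\in D_1)$ is continuous in $t$.

At $t=t_2$, the bound $ts^q\le10$ shows that $D_1$ is empty. At $t=t_1$, \eqref{eq:mod} and \eqref{eq:f0} give
\[
L_e(f^0)\le A^2/2+CA<A^2-C\xi\qquad\text{for }e\in G,
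\]
so $D_0$ is empty by Lemma~\ref{L:phases}. For some intermediate $t$, both sets have probability $\PP(\epsilon\in G)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:concave}]
Take $t$ from Lemma~\ref{L:balance}. Let $f_*$ minimize $T$ over the closed set $\{\I\geq s_0\}$, which contains $f^0$. Then $|f_*-f^0|^2\le T(f^0)\le CA^2$, so $|f_*|\le CA$. We bound $T(f_*)$ from below by estimating $\min L_\epsilon$ in two ways.

By concavity, $(\I(f_*)+s)^q\le\I^q(f_*)+qs_0^{q-1}s$ for $s>0$. Apply Lemma~\ref{L:gain} with $s$ a small constant multiple of $A^{-2/(1-p)}$. With probability tending to one,
\[
\min L_\epsilon\le L_\epsilon(f_*)-cs^p+CA^2s\le L_\epsilon(f_*)-c\zeta .
\]
Since $(\epsilon,f_*)$ has variance at most $CA^2\sigma^2$, it follows that
\begin{equation}\label{eq:up}
\min L_\epsilon\le T(f_*)+\xi-c\zeta
\end{equation}
with probability tending to one.

Next, by Lemma~\ref{L:sets}(i), with probability at least $0.4$ we have $\epsilon\in D_1$ and $|\epsilon-e'|\le C\sigma$ for some $e'\in D_0$. On this event, Lemma~\ref{L:phases} gives, for large $n$,
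\begin{equation}\label{eq:down}
\min L_\epsilon=L_\epsilon(\hat f)\geq L_{e'}(\hat f)-CA\sigma\geq\min L_{e'}-CA\sigma\geq A^2-C\xi .
\end{equation}
Some noise vector satisfies both \eqref{eq:up} and \eqref{eq:down}. Hence the nonrandom number $T(f_*)$ is at least $A^2+c\zeta-C\xi$. We have shown that
\[
T(\hat f_e)\le A^2+C\xi\quad\text{on }D_0,\qquad T(\hat f_e)\geq A^2+c\zeta-C\xi\quad\text{on }D_1 .
\]

For the error, Lemma~\ref{L:phases} gives $|\hat f_e-f^0|\geq A-1$ on $D_0$. On $D_1$, the same lemma and \eqref{eq:mod} give $2|(e,\hat f_e)|\le CA$, so
\[
|\hat f_e-f^0|^2=L_e(\hat f_e)+2(e,\hat f_e)-\Lambda\I^q(\hat f_e)\le(1-t_1s_0^q)A^2+CA .
\]

Now fix $A$ large, and recall that $\xi/\zeta\to0$. For both the trade-off and the error, the values on $D_0$ and on $D_1$ are then separated by a constant factor greater than one. So for a small constant $c$ and any $R>0$, the interval $((1-c)R,(1+c)R)$ misses all the values on one of the two sets. Each set has probability at least $0.49$.
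\end{proof}

\subsection{Proof of Remark \ref{R:q}}\label{S:q}

Let $q>1$. Put $f:=\hat f_e$, $f':=\hat f_{e'}$, $s:=\I(f)$, $s':=\I(f')$, $d:=|f-f'|$ and $\delta:=|e-e'|$. Optimality of $f$ along the segment to $f'$ gives
\[
2(f^0+e-f,f'-f)\le\Lambda qs^{q-1}(s'-s).
\]
Add the corresponding inequality for $f'$. Then
\[
2\delta d-2d^2\geq\Lambda q\,(s^{q-1}-s'^{\,q-1})(s-s')\geq\frac{4(q-1)}q\,\Lambda\,(s^{q/2}-s'^{\,q/2})^2,
\]
where the last step is the Cauchy--Schwarz inequality for $\int_{s'}^su^{q/2-1}\,du$. So $d\le\delta$. Since $2\delta d-2d^2\le\delta^2/2$,
\[
\big(\sqrt{T(f)}-\sqrt{T(f')}\big)^2\le d^2+\Lambda(s^{q/2}-s'^{\,q/2})^2\le\Big(1+\frac q{8(q-1)}\Big)\delta^2 .
\]
Lemma~\ref{L:conc} completes the proof. \qed

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Bellec, P.~C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.
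\item Bellec, P.~C. and A.~B. Tsybakov (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
\item Birman, M.~\v{S}. and M.~Z. Solomjak (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik} 2, 295--317.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.
\item Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Annals of Statistics} 42, 2340--2381.
\item Mammen, E. and S. van de Geer (1997). Locally adaptive regression splines. \emph{Annals of Statistics} 25, 387--413.
\item Muro, A. and S. van de Geer (2015). Concentration behavior of the penalized least squares estimator. arXiv:1511.08698.
\item Steinwart, I., D. Hush and C. Scovel (2009). Optimal rates for regularized least squares regression. \emph{Proceedings of the Conference on Learning Theory}.
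\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\item van de Geer, S. and M. Wainwright (2017). On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A} 79, 159--200. arXiv:1512.00677.
\end{list}

\appendix
\section{Appendix}

We use the notation of Section~\ref{S:prelim}. The first two results can be found in Boucheron, Lugosi and Massart (2013, Chapters 5 and 13).

\begin{Lemma}[Gaussian concentration]\label{L:conc}
If $F:\RR^n\to\RR$ is $\ell$-Lipschitz for $|\cdot|$, then for all $t>0$,
\[
\PP\big(F(\epsilon)-\EE F(\epsilon)\geq t\big)\le\exp\big(-t^2/(2\ell^2\sigma^2)\big).
\]
\end{Lemma}

\begin{Lemma}[Sudakov and Dudley bounds]\label{L:DS}
If $K\subset\RR^n$ is compact with $\|\cdot\|_n$-diameter $D$, then, with universal constants,
\[
c\sup_{u>0}u\sqrt{\log N(u,K)}\le\EE\sup_{f\in K}\frac{\langle\epsilon,f\rangle}{\sqrt n}\le C\int_0^D\sqrt{\log N(u,K)}\,du .
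\]
\end{Lemma}

\begin{Lemma}\label{L:sets}
Let $U\subset\RR^n$ be measurable.
\begin{itemize}
\item[(i)] If $\PP(\epsilon\in U)\geq1/4$, then $\PP(\dist(\epsilon,U)\geq t)\le\exp(2-t^2/(8\sigma^2))$ for all $t>0$. In particular, $\EE\dist^2(\epsilon,U)\le C\sigma^2$.
\item[(ii)] For every $w\in\RR^n$, $\PP(\epsilon+w\in U)\le\PP(\epsilon\in U)^{1/2}\exp(|w|^2/(2\sigma^2))$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The distance is $1$-Lipschitz and vanishes with probability at least $1/4$. Lemma~\ref{L:conc}, applied to its negative, shows that its mean is at most $2\sigma$. A second application gives the bound for $t\geq4\sigma$. For smaller $t$ the bound exceeds one.

(ii) The density of $\epsilon+w$ with respect to the law of $\epsilon$ has second moment $\exp(|w|^2/\sigma^2)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
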